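# Empirical-bias extrapolation with a vector of bandwidths: minimax rates when the bias is a mixture of powers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruppert's empirical-bias method fits a short polynomial in one bandwidth to local polynomial estimates computed at several bandwidths. We find the accuracy that this idea can reach when each of the $d$ predictors has its own bandwidth. The bias is assumed to be an unknown mixture, of bounded total weight, of powers $h_1^{z_1}\cdots h_d^{z_d}$ whose real or complex exponent vectors lie in a closed set $\Lambda$. For iid data with bounded conditional second moments and a nondegenerate design, the minimax mean square error for the regression function, or a derivative, at a point is $n^{-\alpha+o(1)}$. Here $\alpha$ is the value at the origin of the relative plurisubharmonic extremal function of $\Lambda$. The intercept of a constrained weighted least squares fit attains this rate.

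The main application is to rough regression functions in which the exponents are real and nonnegative, and each bias term has an exponent of at least $\gamma$. Hölder theory gives the rate exponent $2\gamma/(2\gamma+d)$. The best use of local averages with a scalar bandwidth gives an exponent of order $d^{-1/2}$. We show that the minimax exponent is asymptotic to $\operatorname{arccosh}(1+2\gamma)/\log d$. If complex exponents with arguments up to $\vartheta\in(0,\pi/2]$ are allowed, it becomes $d^{-\vartheta/(\pi-\vartheta)+o(1)}$. In these statements $n\to\infty$ before $d\to\infty$, and the power structure is centered at the point of estimation and aligned with the axes.

*Key words and phrases.* Curse of dimensionality, derivative estimation, empirical bias, local regression, plurisubharmonic function, Richardson extrapolation.

*Short title.* Extrapolation with a vector of bandwidths.

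## 1 Introduction

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ and $m(u)=E(Y\mid X=u)$. We want to estimate $\theta=m^{(k)}(x)$ at a given point $x$, where $k=(k_1,\ldots,k_d)$ is a multi-index. We take $x=0$. Write $\widehat m(h)$ for the local polynomial estimate of $\theta$ that uses bandwidth $h_j$ for the $j$th predictor. Products and quotients of vectors are coordinatewise, $h^z=\prod_j h_j^{z_j}$, and $dh/h=\prod_j dh_j/h_j$.

The empirical-bias bandwidth selector (EBBS) of Ruppert (1997) computes the estimate at several values of a scalar bandwidth. It regresses the results on a constant and a few integer powers of the bandwidth, and it reads the bias from the nonconstant terms. Unlike the plug-in method of Fan and Gijbels (1995), it needs no estimates of higher derivatives, which is a large advantage when $d>1$. Ruppert mentions two extensions without developing them. One is to use more than one bandwidth. The other is to treat functions too rough for an expansion in integer powers.

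Both lead to the same question: how much can be learned about the bias by watching the estimate change with the bandwidths? Estimating the error $\widehat m(h)-\theta$ is equivalent to estimating $\theta$, so this is a question about minimax risk. We answer it for the model in which the population version of $\widehat m(h)$ is

$$g(h)=\theta+\int_\Lambda h^z\,\nu(dz),\qquad h\in(0,1]^d. \tag{1}$$

The measure $\nu$ is unknown and has bounded total variation. The set $\Lambda\subset\mathbb C^d$ lists the exponents that might occur. Fractional exponents describe cusps, and complex exponents describe oscillation on the scale of $\log h$. The EBBS model has one bandwidth and a finite set of integers for $\Lambda$.

Several lines of earlier work are relevant. Under a Hölder condition of order $\gamma$, the minimax mean square error for $m(0)$ is of order $n^{-2\gamma/(2\gamma+d)}$ (Stone 1980); see Lepski (2015) for anisotropic classes and adaptation. Additive and tensor product models remove $d$ from the exponent (Stone 1985; Lin 2000), but they constrain the interactions between predictors. Schucany and Sommers (1977) combine bandwidths to cancel known powers, and Feuerverger and Hall (1999) estimate an unknown power in a tail problem. Oates, Karvonen, Teckentrup, Strocchi, and Niederer (2024) extrapolate in several discretization parameters at once, for noiseless computer output with a smooth normalized error.

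This paper establishes the following.

1. For every closed set $\Lambda$ of decaying powers, and under the design and moment conditions of section 2.1, the minimax risk in model (1) is $n^{-\alpha(\Lambda)+o(1)}$. The number $\alpha(\Lambda)$ solves an extremal problem for plurisubharmonic functions. A least squares fit of (1) attains the rate (Theorem 1).

2. Take $k=0$. Suppose that the exponents are real and nonnegative and that $\max_j z_j\ge\gamma$ on $\Lambda$, with no other restriction. Then $\alpha(\Lambda)\sim\operatorname{arccosh}(1+2\gamma)/\log d$ as $d\to\infty$ (Theorem 2).

3. On the same class, the best exponent available from local averages over cubes, however they are combined, is $(2/\pi)\arccos\{d/(d+2\gamma)\}$, which is of order $d^{-1/2}$ (Theorem 3). For large $d$, therefore, a vector of bandwidths improves the rate, although the class is symmetric in the predictors.

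4. If the exponents may have arguments up to $\vartheta\in(0,\pi/2]$, then $\alpha(\Lambda)=d^{-\vartheta/(\pi-\vartheta)+o(1)}$ (Theorem 4). Within this family, the familiar order $1/d$ appears only when oscillation is unrestricted.

5. When all conditional moments are bounded, a simple condition determines which rates can be attained simultaneously over countably many sets $\Lambda$. In particular, $\gamma$ need not be known (Theorem 5).

The reduction of a minimax problem to a modulus of continuity follows Donoho and Liu (1991). Polyanskiy and Wu (2019) evaluate such moduli using duality and functions of one complex variable. With a single bandwidth, $\alpha(\Lambda)$ is a harmonic measure, and power laws of that kind are familiar in analytic continuation (Trefethen 2020). The closest work that we know is by Brown and Grabovsky (2024). They obtain an arcsine exponent for deterministic extrapolation of completely monotone functions, and our one-variable formula (9) is of the same type. What is new here is the theory for several bandwidths. There the rate is no longer given by harmonic measure, and items 2 to 4 have no one-variable counterpart. Our way of passing from a plurisubharmonic function to a holomorphic one is due to Demailly (1992).

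## 2 The algorithm

### 2.1 The bandwidth surface and its variance

Let $K$ be a bounded nonnegative kernel supported in $[-1,1]^d$. Let $p\ge k_1+\cdots+k_d$, and let $U(u)$ be the vector of monomials $u^l/l!$ of total degree at most $p$. If $X$ has density $f$ on the cube, define

$$S(h)=\int U(u)U(u)^tK(u)f(hu)\,du,\qquad T(h)=\int U(u)K(u)m(hu)f(hu)\,du .$$

The population local polynomial fit is $g(h)=h^{-k}[S(h)^{-1}T(h)]_k$. We call $g$ the *bandwidth surface*. If $m$ has a Taylor expansion of order $k_1+\cdots+k_d$ at $0$, then under (2) below $g(h)\to m^{(k)}(0)$ as equal bandwidths tend to zero.

We assume throughout that

$$f\le C_1\ \text{ and }\ E(Y^2\mid X)\le C_1\ \text{ on }[-1,1]^d,\qquad \lambda_{\min}\{S(h)\}\ge c_1>0\ \text{ for all }h. \tag{2}$$

The constants are taken to admit the uniform design on $[-1,1]^d$ with $|Y|\le1$.

Let $\widehat S(h)$ and $\widehat T(h)$ be the sample averages that estimate $S(h)$ and $T(h)$ without bias, and put $\widehat m(h)=h^{-k}[\widehat S(h)^{-1}\widehat T(h)]_k$. We set $\widehat m(h)=0$ if $\lambda_{\min}\{\widehat S(h)\}<c_1/2$ or if $n\prod_jh_j<1$. With $D_j=1+2k_j$, we then have

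$$E\{\widehat m(h)-g(h)\}^2\le \frac{C_0}{n\,h^{D}},\qquad h\in(0,1]^d. \tag{3}$$

To see this, note that $|g(h)|\le Ch^{-k}$, which settles the case $n\prod_jh_j<1$. Otherwise, either $\|\widehat S-S\|\ge c_1/2$, or else $\|\widehat S^{-1}\|\le 2/c_1$ and

$$\widehat S^{-1}\widehat T-S^{-1}T=\widehat S^{-1}\{(\widehat T-T)-(\widehat S-S)S^{-1}T\}.$$

In both cases

$$|\widehat m(h)-g(h)|\le Ch^{-k}\big(\|\widehat S-S\|+\|\widehat T-T\|\big). \tag{4}$$

Each entry of $\widehat S$ and $\widehat T$ has variance at most $C/(n\prod_jh_j)$, and (3) follows.

### 2.2 Modeling bias

An *exponent set* is a nonempty closed set $\Lambda\subset\mathbb C^d$, invariant under $z\mapsto\bar z$, on which all $\operatorname{Re}z_j\ge0$ and $\operatorname{Re}z\ne0$. Let $\mathcal G(\Lambda,M)$ be the class of real functions of the form (1), where $\nu$ is a complex measure and $|\theta|+|\nu|(\Lambda)\le M$. By dominated convergence, $\theta$ is the limit of $g(h)$ as all the bandwidths tend to zero. We call it the *intercept* of $g$.

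Let $\mathcal P(\Lambda,M)$ be the class of distributions of $(X,Y)$ that satisfy (2) and whose bandwidth surface lies in $\mathcal G(\Lambda,M)$. As in EBBS, the model is placed directly on the behavior of the fit. Section 4.3 gives conditions on $m$ and $f$ that imply it.

### 2.3 Fitting the model

We fit (1) by least squares, with weights inversely proportional to the variance bound (3). Let

$$Q(\tilde g)=\int_{[1/n,1]^d}\{\widehat m(h)-\tilde g(h)\}^2\,h^D\,\frac{dh}{h}. \tag{5}$$

Choose $\widehat g\in\mathcal G(\Lambda,M)$ to minimize $Q$ to within $1/n$, and let $\widehat\theta$ be its intercept. The error of the local polynomial fit at any $h$ is then estimated by $\widehat m(h)-\widehat\theta$.

The minimization is a convex problem. It does not require an estimate of the variance function. Taking $\widehat g$ from a fixed countable $L^2$-dense subset of $\mathcal G(\Lambda,M)$ makes $\widehat\theta$ measurable.

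## 3 Asymptotic Theory of Bias Removal

The analysis in this section holds for any number $d$ of bandwidths and any $D_j\ge1$. Define

$$\|g\|^2=\int_{(0,1]^d}|g(h)|^2h^D\,\frac{dh}{h},\qquad \Omega=\{z\in\mathbb C^d:\operatorname{Re}z_j>-D_j/2\text{ for all }j\}.$$

Thus $\Omega$ is the set of $z$ for which $\|h^z\|$ is finite.

A function is *plurisubharmonic* (psh) if it is upper semicontinuous and its restriction to each complex line is subharmonic or identically $-\infty$. The main example is $\log|F|$ with $F$ holomorphic. See Klimek (1991) for the basic properties. Call $v$ a *competitor* if it is psh on $\Omega$, $v\le1$ on $\Omega$, and $v\le0$ on $\Lambda$. Define

$$\alpha=\alpha(\Lambda)=\sup\{v(0):v\text{ is a competitor}\}\in[0,1]. \tag{6}$$

This is the relative extremal function of $\Lambda$ in $\Omega$, without regularization, evaluated at $0$.

To see why (6) arises, average the surface against a weight function $W$. If $g$ is given by (1), then

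$$\int W(h)g(h)h^D\frac{dh}{h}=\theta F(0)+\int_\Lambda F\,d\nu,\qquad\text{where } F(z)=\int W(h)h^{z+D}\frac{dh}{h}. \tag{7}$$

We want $F(0)=1$, $F$ small on $\Lambda$ to control bias, and $\|W\|$ moderate to control noise. These are constraints on the psh function $\log|F|$.

The first lemma turns a locally defined function into a competitor.

**Lemma 1** *Let $r$ be a continuous competitor and let $0<t<1$, with $r(0)<t$. Suppose that $u$ is psh on $\{r<t\}$, that $u\le t$ there, and that $u\le0$ on $\Lambda$. Then $\alpha\ge u(0)$.*

*Proof.* Put $v=\max(u,r)$ on $\{r<t\}$ and $v=r$ elsewhere. At each boundary point of $\{r<t\}$ in $\Omega$ we have $\limsup u\le t=r$. So $v$ is psh by the gluing lemma for psh functions, and it is a competitor. $\square$

The next two lemmas determine the modulus of continuity of the intercept.

**Lemma 2** *For each $0<\lambda<1$ there is a constant $C$ such that every $g\in\mathcal G(\Lambda,1)$ has intercept $|\theta|\le C\|g\|^{\lambda\alpha}$.*

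*Proof.* We may assume that $\alpha>0$ and $\|g\|>0$. Since $\|g\|\le1$, we have $N:=\log(1/\|g\|)\ge0$. Fix $\epsilon>0$ and a competitor $v$ with $v_0:=v(0)\ge\alpha-\epsilon$. The constants below do not depend on $N$.

The change of variables $\zeta_j=z_j/(z_j+D_j)$ maps $\Omega$ onto the unit polydisc and fixes $0$. We use the theorem of Ohsawa and Takegoshi (1987) for extension from a point: if $\varphi$ is psh on the polydisc and $\varphi(0)>-\infty$, then there is a holomorphic $G$ with $G(0)=1$ and $\int|G|^2e^{-\varphi}\le C_d\,e^{-\varphi(0)}$. Taking $\varphi=2Nv$ gives

$$G(0)=1,\qquad\int|G|^2e^{-2Nv}\le C_d\,e^{-2Nv_0}. \tag{8}$$

Since $v\le1$, we have $\int|G|^2\le C_de^{2N(1-v_0)}$. The monomials are orthogonal on the polydisc, so the Taylor coefficients of $G$ satisfy

$$|G_l|\le Ce^{N(1-v_0)}\prod_j(l_j+1)^{1/2}.$$

Let $\Lambda'=\{z\in\Lambda:|z_j|\le e^{1/\epsilon}D_j\text{ for all }j\}$. Its image in the polydisc is compact, so it lies in $\{\max_j|\zeta_j|\le s\}$ for some $0<s<1$. The image also lies in the open set $\{v<\epsilon\}$, which therefore contains a polydisc of fixed radius around each of its points. By (8) and the mean value inequality,

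$$|G|\le Ce^{N(\epsilon-v_0)}\quad\text{on }\Lambda'.$$

Choose $b$ with $s^{b/2}\le e^{-1}$. Let $P$ be the sum of the Taylor terms of $G$ of total degree at most $bN$. The bound on the coefficients gives $|G-P|\le Ce^{N(1-v_0)}s^{bN/2}\le Ce^{-Nv_0}$ on $\Lambda'$. It also gives $|P|\le C(1+bN)^{2d}e^{N(1-v_0)}$ on the closed polydisc. Hence $P(0)=1$ and

$$|P|\le Ce^{N(\epsilon-v_0)}\ \text{ on }\Lambda',\qquad |P|\le Ce^{N(1+\epsilon-v_0)}\ \text{ on the closed polydisc.}$$

Now put $q=\lfloor\epsilon N\rfloor+1$ and

$$F(z)=P(\zeta)\prod_j(1+z_j/D_j)^{-q}.$$

On $\Lambda$ we have $|1+z_j/D_j|\ge\max(1,|z_j|/D_j)$. So the product has modulus at most $1$ on $\Lambda'$ and at most $e^{-N}$ on $\Lambda\setminus\Lambda'$. It follows that $F(0)=1$ and $|F|\le Ce^{N(\epsilon-v_0)}$ on all of $\Lambda$.

The function $F$ is a linear combination of products $\prod_j(z_j+D_j)^{-l_j}$ with every $l_j\ge1$. Also,

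$$\int_0^1\{\log(1/h_j)\}^{l_j-1}h_j^{z_j+D_j}\,\frac{dh_j}{h_j}=\frac{(l_j-1)!}{(z_j+D_j)^{l_j}}.$$

Therefore $F$ has the form (7), with $W$ a polynomial in the $\log h_j$. When $\operatorname{Re}z_j=-D_j/2$, the factor $(1+z_j/D_j)^{-1}$ is bounded by $2$ and is square integrable in $\operatorname{Im}z_j$. By Plancherel's theorem,

$$\|W\|=\Big\{(2\pi)^{-d}\int_{\mathbb R^d}|F(-D/2+iy)|^2dy\Big\}^{1/2}\le C\,2^{dq}e^{N(1+\epsilon-v_0)}.$$

Finally, (7) and $\|g\|=e^{-N}$ give

$$|\theta|\le\|W\|\,\|g\|+\sup_\Lambda|F|\le Ce^{-N\{\alpha-(d+2)\epsilon\}}.$$

Take $\epsilon=(1-\lambda)\alpha/(d+2)$. $\square$

**Lemma 3** *For each $\epsilon>0$ there are constants $c,C>0$ with the following property. For every $0<\eta\le1$ there is a real finite sum $\phi(h)=\theta+\sum_lc_lh^{z^{(l)}}$, with all $z^{(l)}\in\Lambda$, such that*

$$\sum_l|c_l|\le1,\qquad\|\phi\|\le\eta,\qquad c\,\eta^{\alpha+\epsilon}\le\theta\le C.$$

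*Proof.* Distinct powers are linearly independent. So we can give the complex space of all such finite sums the norm $\sum_l|c_l|+\|\phi\|/\eta$. Since $|h^z|\le1$ for $z\in\Lambda$, we have $|\theta|\le\sum_l|c_l|+\|\phi\|/\|1\|$. Thus the functional $\phi\mapsto\theta$ has a norm $\kappa$ with $0<\kappa\le C$.

Embed the space in the direct sum of $\ell^1(\Lambda)$ and $L^2(h^Ddh/h)$, and extend the functional by the Hahn–Banach theorem. We obtain a function $W$ with $\|W\|\le\kappa/\eta$, and a function $b$ on $\Lambda$ with $|b|\le\kappa$, such that

$$\theta=\sum_lc_l\,b(z^{(l)})+\int W\phi\,h^D\frac{dh}{h}\quad\text{for every }\phi.$$

Define $F$ by (7). It is holomorphic on $\Omega$. The choices $\phi=1$ and $\phi=h^z$ show that $F(0)=1$ and that $|F|\le\kappa$ on $\Lambda$.

The function $r(z)=\max_j(-2\operatorname{Re}z_j/D_j)$ is a continuous competitor. Fix $0<\delta<1$. On $\{r<1-\delta\}$, the Cauchy–Schwarz inequality gives

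$$|F(z)|\le\|W\|\prod_j(2\operatorname{Re}z_j+D_j)^{-1/2}\le\kappa e^L,\qquad\text{where } e^{-L}=\eta\,\delta^{d/2}.$$

Apply Lemma 1 with $t=1-\delta$ and $u=(1-\delta)L^{-1}\log(|F|/\kappa)$. This gives $(1-\delta)\log(1/\kappa)\le\alpha L$, that is,

$$\kappa\ge(\eta\,\delta^{d/2})^{\alpha/(1-\delta)}.$$

For small $\delta$, the right side is at least $2c\,\eta^{\alpha+\epsilon}$.

Choose $\phi$ of norm at most $1$ whose intercept is real and at least $\kappa/2$, and replace it by its real part. This keeps the exponents in $\Lambda$, leaves the intercept unchanged, and does not increase the norm. $\square$

We can now identify the minimax rate.

**Theorem 1** *Let $\Lambda$ be an exponent set and let $M>0$.*

*(a) If (3) holds and $g\in\mathcal G(\Lambda,M)$, then $E(\widehat\theta-\theta)^2\le n^{-\alpha(\Lambda)+o(1)}$. The $o(1)$ term depends only on $\Lambda$, $M$, $D$, and $C_0$.*

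*(b) In the regression problem of section 2, with the infimum taken over all estimators,*

$$\inf_{\tilde\theta}\sup_{\mathcal P(\Lambda,M)}E(\tilde\theta-\theta)^2=n^{-\alpha(\Lambda)+o(1)}.$$

*The lower bound already holds when the design is uniform and $m(u)/u^k$ is a finite sum of powers of $(|u_1|,\ldots,|u_d|)$, with exponents in $\Lambda\cup\{0\}$ and absolute coefficients summing to at most $M$.*

*Proof.* (a) By (3), $EQ(g)\le C_0(\log n)^d/n$. The complement of $[1/n,1]^d$ contributes at most $4dM^2/n$ to $\|\widehat g-g\|^2$. Hence

$$\|\widehat g-g\|^2\le2Q(\widehat g)+2Q(g)+4dM^2/n\le4Q(g)+C/n.$$

Since $\widehat g-g\in\mathcal G(\Lambda,2M)$, Lemma 2 and Jensen's inequality give

$$E(\widehat\theta-\theta)^2\le C\{(\log n)^d/n\}^{\lambda\alpha}\quad\text{for every }\lambda<1.$$

(b) Only the lower bound remains. Take $\phi$ from Lemma 3 with $\eta=n^{-1/2}$. Let $X$ be uniform on $[-1,1]^d$, and let $Y=\pm1$ have conditional mean

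$$m(u)=c_0\,\frac{u^k}{k!}\,\phi(|u_1|,\ldots,|u_d|).$$

For this design $S(h)$ is constant. So $g(h)=h^{-k}\int K^*(u)m(hu)\,du$ for a bounded equivalent kernel $K^*$ on the cube, and $\int K^*(u)u^k\,du=k!$. Thus $g$ is obtained from $c_0\phi$ by keeping the intercept and multiplying each other coefficient by a number of modulus at most $\int|K^*|$.

For a small constant $c_0$, this distribution is in $\mathcal P(\Lambda,M)$ and $|m|\le1/2$. The Kullback–Leibler divergence of the sample from one with $m\equiv0$ is at most $nE\,m(X)^2\le nc_0^2\|\phi\|^2\le c_0^2$. The two values of the target differ by at least $c_0c\,n^{-(\alpha+\epsilon)/2}$. Le Cam's two-point bound completes the proof. $\square$

So the bandwidth surface contains all the information that matters for the rate. Part (a) uses nothing about $\widehat m(h)$ except (3), and it therefore applies also to kernel estimates of a bounded density.

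## 4 Examples

### 4.1 Introduction

In this section $k=0$ and $\widehat m(h)$ is the local average over a box, so that $p=0$ and $K$ is the indicator of the cube. We first collect some classical facts about a single complex variable.

Let $E$ be a closed subset of $\{\operatorname{Re}z\ge0\}$. Let $w_E(z)$ be the probability that planar Brownian motion started at $z$ reaches the line $\operatorname{Re}z=-D/2$ before it enters $E$. By the two-constants theorem, every one-variable competitor for $E$ is at most $w_E$. If $E$ is connected and has more than one point, then $w_E$ is continuous and subharmonic, so it is the largest competitor.

For $E=[\gamma,\infty)$, write $(D+2z)/(D+2\gamma)=\cosh\xi$ with $|\operatorname{Im}\xi|<\pi/2$. The function $(2/\pi)|\operatorname{Im}\xi|$ is bounded, is harmonic off $E$, and has the same boundary values as $w_E$. It therefore equals $w_E$, and

$$\alpha([\gamma,\infty))=\frac2\pi\arccos\frac{D}{D+2\gamma}. \tag{9}$$

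We also need the product theorem of Edigarian and Poletsky (1997). It states that the relative extremal function of a product of compact sets, in a product of domains, is the maximum of the relative extremal functions of the factors. Apply it to the sets $E_j\cap\{|z|\le R\}$ and let $R\to\infty$. We find that if $v$ is psh on $\Omega$, $v\le1$, and $v\le0$ on $E_1\times\cdots\times E_d$, then

$$v(z)\le\max_jw_{E_j}(z_j). \tag{10}$$

From now on $D_j=1$, except where a scalar bandwidth is used.

### 4.2 Unrestricted oscillation

Let $\Lambda$ consist of all $z$ with nonnegative real parts such that $\operatorname{Re}z_j\ge\beta_j$ for some $j$. Put $\sigma=\sum_j1/(2\beta_j)$. Then

$$\alpha(\Lambda)=1/(1+\sigma). \tag{11}$$

Indeed, $(1-\sum_j\operatorname{Re}z_j/\beta_j)/(1+\sigma)$ is a competitor. Conversely, let $v$ be any competitor. The function $V(x)=\sup_yv(x+iy)$ is convex, by the three lines theorem. It is at most $0$ at $(1,\ldots,1)/(2\sigma)$, because that point is a convex combination of the points $\beta_je_j$. It is at most $1$ at $-(t,\ldots,t)/2$ for $0<t<1$. Letting $t\to1$ gives $V(0)\le1/(1+\sigma)$.

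Formula (11) is the usual anisotropic Hölder exponent. When all $\beta_j=\gamma$, it is Stone's exponent $2\gamma/(2\gamma+d)$.

### 4.3 Rough functions of many variables

Fix $\gamma>0$ and $0\le\vartheta\le\pi/2$. Let $A$ be the closed sector $\{|\arg z|\le\vartheta\}$, including $0$, and let $B=\{z\in A:\operatorname{Re}z\ge\gamma\}$. Define

$$\Lambda_d(\gamma,\vartheta)=\{z\in A^d:z_j\in B\text{ for some }j\},\qquad\alpha_d(\gamma,\vartheta)=\alpha\{\Lambda_d(\gamma,\vartheta)\}.$$

This set has a simple meaning. A Hölder condition of order $\gamma\le1$ at $0$ says that

$$m(u)=m(0)+\sum_{j=1}^d|u_j|^\gamma\,b_j(u) \tag{12}$$

with bounded $b_j$. The set $\Lambda_d(\gamma,\vartheta)$ corresponds to (12) when, on each orthant, the $b_j$ are mixtures of monomials $\prod_i|u_i|^{z_i}$ with $z\in A^d$ and bounded total weight. For $\vartheta=0$ the $z_i$ are arbitrary nonnegative numbers. Interactions of all orders are allowed. The $z_i$ may be arbitrarily close to zero, so the $b_j$ have no common modulus of continuity.

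For the uniform design, averaging over a box multiplies each monomial by $\prod_i(1+z_i)^{-1}$, so (1) holds. The design may also be unknown. Suppose that on each orthant $f$ is a nonnegative constant times $1+\psi$, where $\psi$ is a mixture with exponents in $A^d$ and total weight at most $1/2$. Then $1/S(h)$ is a mixture with exponents in $A^d$, by the geometric series. Since $\Lambda_d(\gamma,\vartheta)+A^d\subset\Lambda_d(\gamma,\vartheta)$, model (1) again holds. Some of the constants may be zero, so $0$ may lie on a face or at a corner of the support.

The next lemma reduces the $d$-dimensional extremal problem to a probability in the plane. For $0<t<1$, let $U_t=\{w_A<t\}$, which is a neighborhood of $A$. Let $p_t(z)$ be the probability that Brownian motion from $z$ enters $B$ before it leaves $U_t$, and write $p_t=p_t(0)$.

**Lemma 4** *For every $0<t<1$,*

$$t(1-d\,p_t)\le\alpha_d(\gamma,\vartheta)\le t+(1-p_t)^d. \tag{13}$$

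*Proof.* The function $r(z)=\max_jw_A(z_j)$ is a continuous competitor with $r(0)=0$, and $\{r<t\}=U_t^d$. The function $-p_t(\cdot)$ is subharmonic on $U_t$ and equals $-1$ on $B$. Hence

$$u(z)=t\Big\{1-\sum_jp_t(z_j)\Big\}$$

is psh on $U_t^d$, is at most $t$, and is at most $0$ on $\Lambda_d(\gamma,\vartheta)$. Lemma 1 gives the first inequality.

For the second, let $v$ be a competitor. Replacing $v$ by $\max(v,0)$, we may assume that it is bounded. Run $d$ independent planar Brownian motions from $0$, and stop each one when it enters $B$ or leaves $U_t$. This happens before it reaches the line $\operatorname{Re}z=-1/2$, where $w_A$ tends to $1$. Let $Z=(Z_1,\ldots,Z_d)$ be the stopped positions. Optional stopping, applied to one coordinate at a time, gives $v(0)\le Ev(Z)$.

Every $Z_i$ satisfies $w_A(Z_i)\le t$. If some $Z_j$ is in $B$, apply (10) with $E_j=B$ and with $E_i=A$ for $i\ne j$. This gives $v(Z)\le t$. The remaining event has probability $(1-p_t)^d$, and on it $v(Z)\le1$. $\square$

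For real exponents, $p_t$ can be computed exactly.

**Theorem 2** *Let $a=\operatorname{arccosh}(1+2\gamma)$. When $\vartheta=0$, (13) holds with $p_t=(4/\pi)\arctan(e^{-a/t})$. Consequently, for fixed $\gamma$ and $d\to\infty$,*

$$\alpha_d(\gamma,0)=\frac{\operatorname{arccosh}(1+2\gamma)}{\log d}\Big\{1+O\Big(\frac{\log\log d}{\log d}\Big)\Big\}.$$

*Proof.* Write $1+2z=\cosh\xi$ with $|\operatorname{Im}\xi|<\pi/2$, where $\xi$ is determined up to sign. Then $U_t=\{|\operatorname{Im}\xi|<\pi t/2\}$, and $B$ corresponds to real $\xi$ with $|\xi|\ge a$.

Define $z'$ by $1+2z'=\cosh(\xi/t)$. The map $z\mapsto z'$ takes $U_t$ conformally onto the half-plane $\operatorname{Re}z'>-1/2$. It fixes $0$ and takes $B$ onto $[\gamma',\infty)$, where $1+2\gamma'=\cosh(a/t)$. By conformal invariance and (9),

$$p_t=1-\frac2\pi\arccos\frac1{\cosh(a/t)}=\frac4\pi\arctan(e^{-a/t}).$$

In particular, $e^{-a/t}\le p_t\le(4/\pi)e^{-a/t}$.

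For large $d$, take $a/t=\log d+\log\log d$ on the left of (13) and $a/t=\log d-\log\log d$ on the right. This gives

$$\frac{a}{\log d+\log\log d}\Big(1-\frac4{\pi\log d}\Big)\le\alpha_d(\gamma,0)\le\frac a{\log d-\log\log d}+\frac1d.\qquad\square$$

The logarithm arises because $U_t$ is a channel of width proportional to $t$. A Brownian path travels a fixed distance along such a channel with probability about $e^{-a/t}$, and (13) balances this probability against $1/d$.

### 4.4 What a scalar bandwidth can do

With a scalar bandwidth, every local average is a function of the pairs $(R_i,Y_i)$, where $R_i=\max_j|X_{ij}|$. The same is true of any rule that selects, combines, or extrapolates these averages. Call an estimator *radial* if it depends on the data only through these pairs.

**Theorem 3** *The minimax mean square error of radial estimators over $\mathcal P\{\Lambda_d(\gamma,0),M\}$ is $n^{-\alpha_d^*+o(1)}$, where*

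$$\alpha^*_d=\frac2\pi\arccos\frac d{d+2\gamma}\sim\frac4\pi\sqrt{\frac\gamma d}\quad\text{as }d\to\infty.$$

*Proof.* With equal bandwidths, (1) holds in one variable with exponents $\sum_jz_j\ge\gamma$, and (3) holds with $D=d$. Theorem 1(a) and (9) give the upper bound.

For the lower bound, apply Lemma 3 in one variable, with $D=d$, $\Lambda=[\gamma,\infty)$, and $\eta=n^{-1/2}$. Write the resulting function as $\phi(r)=\theta+\sum_lc_lr^{z_l}$. Let $X$ be uniform on the cube, and let $Y=\pm1$ have conditional mean

$$m(u)=c_0\Big\{\theta+\sum_lc_l\,\frac{d(1+z_l)}{d+z_l}\,|u_1|^{z_l}\Big\}.$$

The fractions are at most $d$, so this distribution is in the class when $c_0$ is small.

Given $R=r$, the first coordinate of $X$ has absolute value $r$ with probability $1/d$. Otherwise its absolute value is uniform on $[0,r]$. Its conditional absolute moment of order $z$ is therefore $r^z(d+z)/\{d(1+z)\}$, and so $E(Y\mid R=r)=c_0\phi(r)$.

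Since $Y$ is binary, this conditional mean determines the law of $(R,Y)$. The density of $R$ is $d\,r^{d-1}$. Hence the divergence of the radial sample from one with $m\equiv0$ is at most $nd\,c_0^2\|\phi\|^2\le d\,c_0^2$. Le Cam's bound applies as before. $\square$

The gain from a vector of bandwidths depends on the shape of $\Lambda$. Consider the larger, convex set of real $z\ge0$ with $\sum_jz_j\ge\gamma$. There $w_{[\gamma,\infty)}(\sum_jz_j)$, computed with $D=d$, is a competitor. Conversely, restricting any competitor to the line $z=(s/d,\ldots,s/d)$ gives a one-variable competitor. So $\alpha=\alpha_d^*$ for that set, and a scalar bandwidth attains the minimax exponent.

### 4.5 Restricted oscillation

The sectors with $0<\vartheta<\pi/2$ lie between Theorem 2 and Stone's exponent.

**Theorem 4** *For fixed $\gamma>0$ and $0<\vartheta\le\pi/2$,*

$$\alpha_d(\gamma,\vartheta)=d^{-\vartheta/(\pi-\vartheta)+o(1)}\quad\text{as }d\to\infty.$$

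*Proof.* The case $\vartheta=\pi/2$ is (11), so let $\vartheta<\pi/2$. Put $\rho=\pi/\{2(\pi-\vartheta)\}$. The constants below do not depend on $d$ or $t$.

We use a standard estimate, obtained by mapping a wedge to a half-plane. Start Brownian motion on the axis of a wedge of half-angle $\psi$, at a small distance $s$ from the vertex. The probability that it reaches a fixed distance from the vertex before leaving the wedge is of exact order $s^{\pi/(2\psi)}$. The order is unchanged if it must arrive in the middle half of the arc.

We first bound $p_t$ from below. If $z\in A-s$, then $z+s+A\subset A$. A path from $z$ that reaches $\operatorname{Re}z=-1/2$ before $A$ must therefore reach distance $1/2$ from $z+s$ inside a wedge of half-angle $\pi-\vartheta$. Hence $w_A(z)\le Cs^\rho$, and so $A-s\subset U_t$ for $s=ct^{1/\rho}$. In the wedge $A-s$, the middle half of the arc of radius $2\gamma+2$ lies in $B$ when $s$ is small. It follows that, for small $t$,

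$$p_t\ge c\,s^{\pi/(2\vartheta)}\ge c'\,t^{(\pi-\vartheta)/\vartheta}. \tag{14}$$

For an upper bound, let $\zeta=z/(1+z)$. This maps the half-plane $\operatorname{Re}z>-1/2$ onto the unit disc, $A$ into $A$, and $B$ into $\{|\zeta|\ge\gamma/(1+\gamma)\}$. Consider the function that equals $\operatorname{Re}\{(-\zeta)^\rho\}$ for $\zeta\notin A$ and $0$ for $\zeta\in A$. It is subharmonic, is at most $1$, and vanishes when $z\in A$, so it is at most $w_A(z)$.

Fix $\psi\in(\vartheta,\pi/2)$. If $z\in U_t$ and $|\arg\zeta|\ge\psi$, the last inequality gives $|\zeta|\le Ct^{1/\rho}$. The image of $U_t$ therefore lies in a wedge of half-angle $\psi$ with vertex $-C't^{1/\rho}$. By conformal invariance,

$$p_t\le C\,t^{(\pi-\vartheta)/\psi}. \tag{15}$$

On the left of (13), choose $t$ so that the bound (15) equals $1/(2d)$. On the right, choose $t$ so that the last bound in (14) equals $(\log d)/d$. For large $d$ we obtain

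$$c\,d^{-\psi/(\pi-\vartheta)}\le\alpha_d(\gamma,\vartheta)\le C\Big(\frac{\log d}d\Big)^{\vartheta/(\pi-\vartheta)}+\frac1d.$$

Since $\psi$ can be arbitrarily close to $\vartheta$, the theorem follows. $\square$

### 4.6 Summary

Table 1 compares the three exponents for real powers and $\gamma=1$. The last column is the lower bound in (13), with $a/t=5$, $7$, and $9.5$, respectively.

*Table 1: Exponents of $1/n$ in the mean square error for $\Lambda_d(1,0)$.*

| $d$ | Hölder exponent | Scalar bandwidth | Vector of bandwidths |
|---|---|---|---|
| 20 | 0.091 | 0.274 | at least 0.292 |
| 100 | 0.020 | 0.126 | at least 0.222 |
| 1000 | 0.002 | 0.040 | at least 0.167 |

These are exponents for fixed $d$ as $n\to\infty$. The factor $n^{o(1)}$ depends on $d$ and may be large, so the table does not predict performance at moderate sample sizes.

## 5 Further Topics

### 5.1 An unknown exponent set

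In this subsection we add to the definition of $\mathcal P(\Lambda,M)$ the condition that $E(|Y|^q\mid X)\le C_q$ on the cube for every $q$, with given constants $C_q\ge1$.

**Theorem 5** *Let $\Lambda_1,\Lambda_2,\ldots$ be exponent sets, let $a_1,a_2,\ldots\in[0,1]$, and fix $M$. There is a single estimator whose maximum risk over $\mathcal P(\Lambda_j,M)$ is at most $n^{-a_j+o(1)}$ for each $j$ if and only if*

$$\min(a_i,a_j)\le\alpha(\Lambda_i\cup\Lambda_j)\quad\text{for all }i\text{ and }j. \tag{16}$$

*Proof.* For necessity, apply Lemma 3 to $\Lambda_i\cup\Lambda_j$. Write $\phi=\phi_1-\phi_2$, where $\phi_1$ contains the intercept and the terms with exponents in $\Lambda_i$. Both parts are real. The construction in Theorem 1(b) turns them into members of $\mathcal P(\Lambda_i,M)$ and $\mathcal P(\Lambda_j,M)$, with regression functions bounded by $1/2$. The divergence between the two samples is at most $(4/3)nc_0^2\|\phi\|^2$, which is bounded. So one of the two risks is at least $n^{-\alpha(\Lambda_i\cup\Lambda_j)-o(1)}$.

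For sufficiency, (4) and Rosenthal's inequality give $E|\widehat m(h)-g(h)|^q\le C_q'(nh^D)^{-q/2}$ for every $q\ge2$. By the inequalities of Minkowski and Markov, there is a sequence $\tau_n=n^{-1+o(1)}$, with $\tau_n\ge1/n$, such that $P\{Q(g)>\tau_n\}\le1/n$ over all the classes.

Let $J_n\to\infty$ so slowly that, for $i,j\le J_n$, the constant in Lemma 2 for $\Lambda_i\cup\Lambda_j$ and $\lambda=1-1/J_n$ is at most $\log n$. Say that model $i$ *fits* if some member of $\mathcal G(\Lambda_i,M)$ has $Q<2\tau_n$. Among the models $i\le J_n$ that fit, choose one with the largest $a_i$, and report the intercept of such a member $\widehat g$. Report $0$ if no model fits.

Suppose that model $j$ is true, that $j\le J_n$, and that $Q(g)\le\tau_n$. Then the chosen $i$ has $a_i\ge a_j$, so $\alpha(\Lambda_i\cup\Lambda_j)\ge a_j$ by (16). Also, $\widehat g-g\in\mathcal G(\Lambda_i\cup\Lambda_j,2M)$ and $\|\widehat g-g\|^2\le C\tau_n$. By Lemma 2, the squared error is at most $n^{-a_j+o(1)}$. The event $Q(g)>\tau_n$ adds at most $4M^2/n$ to the risk. $\square$

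For a nested family, (16) holds with $a_j=\alpha(\Lambda_j)$. This covers the sets $\Lambda_d(\gamma,\vartheta)$ with $\vartheta$ fixed and $\gamma$ rational.

To pass to real $\gamma$, let $v$ be a competitor for $\Lambda_d(\gamma,\vartheta)$. Apply Lemma 1 to $u(z)=t\,v(z/t)$, with $r$ as in the proof of Lemma 3. This gives $\alpha_d(t\gamma,\vartheta)\ge t\,\alpha_d(\gamma,\vartheta)$ for $0<t<1$. Hence one estimator attains the minimax exponent for every $\gamma>0$.

### 5.2 When the bias costs nothing

The rate is $n^{-1+o(1)}$ if and only if some psh function $u\le0$ on $\Omega$ equals $-\infty$ on $\Lambda$ and is finite at $0$. If $u$ exists, then $1+\epsilon u$ is a competitor for every $\epsilon>0$, so $\alpha=1$. If $\alpha=1$, take competitors with $v_l(0)\ge1-2^{-l}$ and put $u=\sum_l(v_l-1)$. In the terminology of Levenberg and Poletsky (1999), the condition is that $\Lambda$ is pluripolar and $0$ lies outside its negative pluripolar hull.

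For example, suppose that a polynomial $\Pi$ of degree $q$ vanishes on $\Lambda$ but not at $0$. Then $u=\log|\Pi|-q\sum_j\log|z_j+D_j|-C$ has the required properties. So, with a uniform design, the whole continuum of terms $|u_1|^s|u_2|^{1/s}$, $s>0$, can be removed without any loss in the exponent.

### 5.3 Remainders

Model (1) need only hold approximately. Suppose that the surface differs from a member $g$ of $\mathcal G(\Lambda,M)$ by at most $M\max_jh_j^\beta$. Put $\Delta=\sum_jD_j$ and $s=n^{-1/(2\beta+\Delta)}$. Then $h\mapsto g(sh)$ is in $\mathcal G(\Lambda,M)$ and has the same intercept. The estimates $\widehat m(sh)$ satisfy (3) for this function, with $n$ replaced by $s^{-2\beta}$.

Theorem 1(a) now gives a risk of at most $n^{-2\beta\alpha/(2\beta+\Delta)+o(1)}$. We do not claim that this bound is sharp. It retains the order $1/\log d$ of Theorem 2 when $\beta$ is at least proportional to $d$.

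## 6 Conclusions

When the bias is a bounded mixture of powers of the bandwidths, fitting it empirically attains the minimax rate exponent, and that exponent is the extremal value (6). The same formula yields the classical Hölder exponents, nearly parametric rates, and a range of rates between them.

For the rough functions of section 4.3, the cost of dimension depends on how much the bias may oscillate. With unrestricted oscillation the exponent is of order $1/d$. With none it is of order $1/\log d$, and local averages with a single bandwidth cannot attain it when $d$ is large.

The theory concerns a known point at which the power structure is centered, and it determines exponents only. The exact value of $\alpha_d(\gamma,0)$ for each fixed $d$, the size of the $n^{o(1)}$ factors, and the use of full bandwidth matrices are not settled here.
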